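# Symmetry-Aligned Gaussian Search for Global Black-Box Optimization in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian search methods often find global optima of highly multimodal test functions, but polynomial-time guarantees usually require some form of convexity. We prove that one symmetry can replace convexity. Suppose that a known linear map, acting about the unknown minimizer, preserves the ranking of points by a measurable objective, and that its eigenvalues stay away from 1. Suppose also that the objective is polynomially bounded and that dilation by a factor $K$ about the minimizer at least doubles the optimality gap. We give an algorithm, SAGS, that finds an $\epsilon$-optimal point in dimension $d$ with $\mathrm{poly}(d,K,\log(1/\epsilon))$ comparisons and arithmetic operations. No continuity is needed, and there may be local minima at every scale. In particular, every centrally symmetric function whose optimality gap is within a polynomial factor of an unknown norm can be globally minimized in polynomial time. Lower bounds show that the symmetry must be known, that fixed directions cost exponentially many queries, and that the cost must be at least linear in $K$ until it becomes exponential in $d$. For multi-objective problems, we obtain global Pareto guarantees and an exponential separation from equal-weight aggregation.

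## 1 Introduction

Black-box multi-objective optimization (MOO) seeks to solve

$$\min_{x\in\mathbb R^d}F(x):=(F_1(x),\dots,F_m(x)) \tag{1}$$

from function queries alone. A successful family of methods samples from a Gaussian distribution and adapts its mean and covariance (Hansen & Kern, 2004; Wierstra et al., 2014). Ye et al. (2024) extended this approach to problem (1) with their ASMG method.

For non-convex objectives, their analysis gives Pareto stationarity under smoothness and a positivity condition on sampled covariance gradients. Their experiments show much more: linear convergence to *global* solutions, on objectives that are not Lipschitz or have exponentially many local minima. The best-known polynomial-time theorem of comparable strength, due to Lee & Valiant (2016), concerns star-convex functions. These have no suboptimal local minima.

The six synthetic objectives of Ye et al. share a property that their analysis does not use: each is symmetric about its own minimizer. Benchmark designers have long suspected that symmetry favors Gaussian search (Hansen et al., 2009). We therefore ask whether symmetry itself makes global optimization tractable. An affirmative answer is not obvious, since a centrally symmetric function is arbitrary on a half-space and its local slopes need not point toward the center.

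We show that it does, under a growth condition that limits the width of plateaus. The result holds for every known linear symmetry with no eigenvalue near 1. This includes point reflections, rotations, anisotropic dilations and hyperbolic maps.

Our contributions are the following. (i) We propose Symmetry-Aligned Gaussian Search (SAGS), which adapts a mean and a covariance using comparisons only. (ii) We prove that it finds a global optimum in time polynomial in the dimension and in the number of digits of accuracy (Theorem 4.3), and we derive global guarantees for MOO. To our knowledge, this is the first polynomial bound of this kind, even for centrally symmetric functions. (iii) We prove lower bounds showing what fails when the symmetry or growth hypotheses are weakened (Theorem 4.6).

**Notation and Symbols.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We set $\operatorname{sgn}(0)=0$. $D\Phi$ is the Jacobian of $\Phi$, and TV is total variation distance. $\tilde O$ hides logarithmic factors in the displayed parameters. All objectives are Borel measurable. Running time counts real arithmetic operations, square roots and random samples.

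## 2 Background

### 2.1 Multi-Objective Optimization and Oracles

A *value query* returns $f(x)$. A *comparison* returns only $\operatorname{sgn}(f(x)-f(x'))$. Queries may be made anywhere in $\mathbb R^d$.

**Definition 2.1.** A point $x$ is *$\epsilon$-Pareto optimal* if no $x'$ satisfies $F_i(x')\le F_i(x)-\epsilon$ for all $i$. A set is an *$\epsilon$-Pareto set* if, for every $x$, it contains a point $\hat x$ with $F_i(\hat x)\le F_i(x)+\epsilon$ for all $i$.

Both notions are global. The first is the approximate form of weak Pareto optimality.

### 2.2 Gaussian Smoothing

For $z\sim\mathcal N(0,I)$ and bounded measurable $h$,

$$\mathbb E\,h(z+\Delta)=\mathbb E\big[h(z)e^{\Delta^\top z-\|\Delta\|^2/2}\big],\qquad \mathrm{TV}(z+\Delta,z)\le\|\Delta\|/2. \tag{2}$$

The first identity shows that a Gaussian average is smooth in its mean. Differentiating it gives the usual search-gradient formulas (Wierstra et al., 2014). The second bound is Pinsker's inequality.

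## 3 Methodology

Section 3.1 explains how symmetries give information about the unknown center. Section 3.2 turns this information into updates of a Gaussian distribution. Throughout, $f$ is one objective, $x^*$ is an unknown point with $\|x^*\|\le R$, and

$$\psi(y)=f(x^*+y)-f(x^*),\qquad c(y,y')=\operatorname{sgn}(\psi(y)-\psi(y')).$$

### 3.1 Symmetries as Virtual Queries

**Definition 3.1.** An invertible matrix $U$ is a *symmetry* of $f$ about $x^*$ if $c(Uy,Uy')=c(y,y')$ for all $y,y'$. Symmetries $U_1=I,U_2,\dots,U_n$ and real numbers $a_1,\dots,a_n$ form a *balanced family* if

$$\sum_j a_j=1,\qquad \sum_j a_jU_j=0.$$

We write $\alpha=\sum_j|a_j|\ge1$ and $\kappa=\max_j\|U_j\|\ge1$.

Products and inverses of symmetries are symmetries. If $\psi$ is even, then $\{I,-I\}$ with coefficients $1/2,1/2$ is balanced. A symmetry need not preserve values: the relation $\psi(Uy)=3\psi(y)$ also qualifies.

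Let $\mu$ be the current mean and let $e=\mu-x^*$ be its unknown error. For any offsets $Y,Y'$,

$$c_j:=\operatorname{sgn}\big(f(\mu+U_j^{-1}Y)-f(\mu+U_j^{-1}Y')\big)=c(U_je+Y,\;U_je+Y'). \tag{3}$$

Thus we can sample as if the error were $U_je$, without knowing $e$. Since $\sum_ja_jU_je=0$, an affine combination of these observations predicts, to first order, what we would observe at $x^*$. The next proposition shows that a single symmetry generates a balanced family with small coefficients.

**Proposition 3.2.** *Let $U$ be a symmetry whose complex eigenvalues are all at distance at least $\gamma>0$ from 1. For $n=d+1+\lceil2d^2/\gamma^2\rceil$, the powers $I,U,\dots,U^{n-1}$ form a balanced family with $\alpha\le3\sqrt n$. The coefficients can be computed in polynomial time.*

### 3.2 Update Formulations for Gaussian Sampling

We need a statistic that responds to a shift of the mean, however irregular $f$ is. Fix $K\ge2$, an integer $\Lambda\ge1$ and an initial width $\sigma$. Put $\bar K=\sqrt{K^2-1}$, and factor the current covariance as $\Sigma_t=AA^\top$.

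Draw independent $z,z',u\sim\mathcal N(0,I)$ and $\theta\sim\mathrm{Unif}[0,1]$. Also draw two independent copies $\xi,\xi'$ of

$$\xi=\sigma K^{-J}\zeta,\qquad \zeta\sim\mathcal N(0,I),\qquad J\sim\mathrm{Unif}\{1,\dots,32\Lambda\}.$$

Define the offsets

$$Y=A\big(z+(1-\theta)\bar Ku\big)+\xi,\qquad Y'=A\big(z'-\theta\bar Ku\big)+\xi', \tag{4}$$

and the statistic

$$\Phi(w)=\mathbb E\big[u\,c(Aw+Y,\;Aw+Y')\big].$$

The variable $\theta$ makes $\operatorname{tr}D\Phi$ proportional to the mean outcome of comparing a wide Gaussian sample with a narrow one. Growth of $f$ makes this mean positive. The perturbation $\xi$ prevents the method from refining one direction forever, and its law is almost unchanged by dilation by $K$.

Write $\hat{\mathbb E}$ for the average over $N$ independent draws. From the comparisons (3), form

$$\hat g_j=\hat{\mathbb E}\Big[u\Big(c_j-\sum_la_lc_l\Big)\Big],\qquad \hat M=\hat{\mathbb E}\big[c_1\,u(z+z')^\top\big],\qquad W=\hat MA^{-1}. \tag{5}$$

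These give approximate linear equations $WU_je\approx\hat g_j$. With $P_t=\sum_jU_j^\top\Sigma_t^{-1}U_j$, we subtract from the mean the minimizer of

$$q_t(\Delta)=\Delta^\top P_t\Delta+\beta\sum_j\|WU_j\Delta-\hat g_j\|^2. \tag{6}$$

As in ASMG, the regularizer is a Kullback–Leibler penalty. Here it is twice the total divergence caused by shifting the Gaussians $\mathcal N(\mu_t,U_j^{-1}\Sigma_tU_j^{-\top})$. The updates are

$$\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+\beta W^\top W,\qquad \mu_{t+1}=\mu_t-\beta P_{t+1}^{-1}\sum_jU_j^\top W^\top\hat g_j. \tag{7}$$

The precision increment is positive semidefinite by construction. We use the parameters

$$\begin{gathered}\beta=4dK^2\Lambda^2,\qquad T=\lceil100d(\Lambda\log_2K+\log_2d)\rceil,\qquad \Gamma=\beta n\alpha^2T,\\ N=\lceil3\cdot10^5\,d\,\Gamma^2\rceil,\qquad \sigma=34\kappa R\sqrt{n\Gamma}.\end{gathered} \tag{8}$$

**Algorithm 1** The SAGS Method

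**Require:** a balanced family and $K,\Lambda,R$.

1. Set $\mu_0=0$ and $\Sigma_0=\sigma^2I$.
2. For $t=0,\dots,T-1$:
   1. Factor $\Sigma_t=AA^\top$. Draw $100\Lambda$ independent candidates $\mu_t+Az+\xi$, and keep the best candidate seen so far.
   2. Draw $N$ fresh pairs (4), and make the $n$ comparisons (3) for each pair.
   3. Compute (5) and apply (7).
3. Return the best candidate $\hat x$.

## 4 Convergence Analysis

All results of this section are proved in Appendix C. We first state the growth condition in a form that involves only sublevel sets.

**Assumption 4.1.** There are thresholds $b_0\le\dots\le b_\Lambda$, unknown to the algorithm, such that the sets $S_l=\{y:\psi(y)<b_l\}$ satisfy

$$S_{l+1}\subseteq K S_l\quad(0\le l<\Lambda),\qquad \{y:\|y\|\le8\sigma\sqrt{d\Lambda}\}\subseteq S_\Lambda .$$

These sets need not be convex, connected or bounded.

**Theorem 4.2.** *Given a balanced family and under Assumption 4.1, Algorithm 1 returns $\hat x$ with $f(\hat x)<f(x^*)+b_0$ with probability at least $0.9$. It uses*

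$$O\big(n^3\alpha^4d^6K^4\Lambda^4(\Lambda\log K+\log d)^3\big)$$

*comparisons and polynomially many arithmetic operations in $n,\alpha,d,K,\Lambda$.*

Keeping the best output of $s$ independent runs reduces the failure probability to $10^{-s}$.

### 4.1 Single-Objective Cases

From now on, $x^*$ is a global minimizer. For known $K\ge2$, $p\ge1$ and $B\ge2\epsilon>0$, consider the conditions

$$\psi(Ky)\ge2\psi(y)\ \text{ whenever }\psi(y)\ge\epsilon,\qquad \psi(y)\le B(1+\|y\|/R)^p\ \text{ for all }y. \tag{9}$$

The first condition concerns one dilation factor only, so it allows $f$ to oscillate along every ray. Our main result is the following.

**Theorem 4.3.** *Suppose that $f$ satisfies (9) and has a known symmetry $U$ about $x^*$ whose eigenvalues are at distance at least $\gamma\in(0,1]$ from 1. Then, with probability at least $0.9$, SAGS finds $\hat x$ with $f(\hat x)<\min f+\epsilon$ using*

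$$\mathrm{poly}\big(d,\;K,\;p,\;1/\gamma,\;\log(2+\|U\|),\;\log(B/\epsilon)\big)$$

*comparisons and arithmetic operations. If $U=rI$ with $r\le-1$ or $r\ge2$, then $\tilde O\big(d^6K^4(p+\log(B/\epsilon))^7\big)$ comparisons suffice.*

For example, let $\psi$ be any even function with $\nu(y)\le\psi(y)\le D\nu(y)$ for an unknown norm $\nu$. Then $K=2D$ works, and the conditioning of $\nu$ plays no role beyond $\log B$. The algorithm also behaves identically on every strictly increasing transformation of $f$.

For Lipschitz functions, either of the two main hypotheses can be relaxed, at the price of a worse dependence on $\epsilon$.

**Corollary 4.4.** *Let $f$ be $G$-Lipschitz.*

*(i) Suppose that $f$ is centrally symmetric about $x^*$ and that $\psi(y)\ge g\|y\|$ for $\|y\|\ge R$, where $g>0$. Then $\mathrm{poly}(d,GR/\epsilon,G/g)$ comparisons find an $\epsilon$-optimal point with probability at least $0.9$.*

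*(ii) Suppose that $f$ satisfies (9) and has a known orthogonal symmetry with a $k$-dimensional fixed space, whose other eigenvalues are at distance at least $\gamma$ from 1. Then a $2\epsilon$-optimal point can be found with probability at least $0.9$, at $(1+8GR/\epsilon)^k$ times a polynomial cost as in Theorem 4.3.*

### 4.2 Multi-Objective Cases

**Corollary 4.5.** *(i) If $F_i$ satisfies the hypotheses of Theorem 4.3, then running SAGS on $F_i$ gives an $\epsilon$-Pareto optimal point with probability at least $0.9$. The other objectives may be arbitrary.*

*(ii) Suppose that the variables are $(s,y)\in[0,1]^k\times\mathbb R^d$ and*

$$F_i(s,y)=h_i(s)+\psi_{i,s}\big(y-y^*(s)\big).$$

*Here each $h_i$ is $G$-Lipschitz in the maximum norm, and $y^*$ is an arbitrary unknown map with $\|y^*(s)\|\le R$. Each $\psi_{i,s}$ is even, nonnegative and zero at the origin, and satisfies both inequalities in (9) for all $y$. Then an $\epsilon$-Pareto set can be found with probability at least $0.9$ using*

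$$\lceil G/\epsilon\rceil^k\cdot\mathrm{poly}\big(d,k,K,p,\log(m(B+G)/\epsilon)\big)$$

*value queries of $F$.*

In (ii), the objectives may conflict and the Pareto set may be curved or discontinuous. The exponent is the number $k$ of trade-off variables, whatever the dimension $d$.

### 4.3 Lower Bounds

The following bounds hold for randomized algorithms with exact value queries and unlimited computation. The algorithm must succeed with probability at least $1/2$ on every instance, and its output is counted as a query.

**Theorem 4.6.** *Consider functions satisfying (9) with $R=\epsilon=p=1$ and $B=5$. Take $K=32$ except in (c).*

*(a) **Fixed directions.** For every invertible $U$ with $\dim\ker(U-I)=k\ge1$, minimizing functions with symmetry $U$ requires $\Omega(3^k)$ queries.*

*(b) **Unknown symmetry.** For even $d$, $e^{\Omega(d)}$ queries are required if $f$ is only promised to have some symmetry with $U^3=I$, $\|U\|\le2$ and no eigenvalue 1.*

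*(c) **Growth.** For $U=-I$ and $K\ge54$, $\Omega(\min\{K,3^d\})$ queries are required.*

*(d) **Wide sampling.** For $U=-I$, an algorithm confined to the ball of radius $\rho\ge1$ about the origin requires $\Omega(e^{d/(8\rho^2)})$ queries.*

Part (a) with $U=I$ shows that growth alone is insufficient. Its instances are 4-Lipschitz, so the exponential dependence on $k$ in Corollary 4.4(ii) is necessary. Part (d) shows that any efficient method must sample far outside the region known to contain the optimum.

**Proposition 4.7.** *There is a family of pairs $(F_1,F_2)$ of continuous objectives, each satisfying Theorem 4.3 about its own center with $U=-I$ and $K=2$, such that:*

*(i) finding a $\tfrac12$-Pareto optimal point from values of $F_1+F_2$ requires $e^{\Omega(d)}$ queries;*

*(ii) even from values of both objectives, finding a point with $F_1+F_2<2$ requires $e^{\Omega(d)}$ queries, although the minimum is 0.*

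By (i) and Corollary 4.5(i), aggregating objectives with equal weights can cost an exponential factor. By (ii), symmetry of the individual objectives is not enough to recover the whole front.

## 5 Related Works

**Tractable black-box classes.** The closest result is that of Lee & Valiant (2016). They minimize measurable star-convex functions from values in time polynomial in $d$ and $\log(1/\epsilon)$. We borrow their strategy of Gaussian blurring combined with a volume argument, and our perturbation $\xi$ is adapted from their treatment of thin axes. Their cuts come from an inequality along every segment to the optimum. No such inequality holds here, and we obtain linear equations from symmetry instead.

Approximately convex functions are tractable for perturbations that shrink with the dimension, and intractable for larger ones (Belloni et al., 2015; Risteski & Li, 2016). Graduated optimization permits multimodality but assumes local strong convexity of the smoothed functions (Hazan et al., 2016).

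**Evolution strategies.** Markov-chain proofs of linear convergence use scaling-invariant functions, whose rankings are preserved by *every* positive dilation (Auger & Hansen, 2016). Definition 3.1 asks for invariance under a single linear map, which allows isolated local minima. Gissler (2026) proves local linear convergence on multimodal functions. Fornasier et al. (2026) study global convergence through consensus-based optimization. Schönenberger & Beyer (2023) model the population size needed on the Rastrigin function. None of these works gives a polynomial bound for the class in Theorem 4.3.

**Other ingredients.** Estimating a displacement by linearizing blurred signals at successively finer scales goes back to image registration (Lucas & Kanade, 1981). Update (7) is recursive least squares, for which the determinant is a standard potential. Damping a polynomial by a peaked kernel, as in Proposition 3.2, is a classical device. The lower bounds use the usual hidden-optimum argument (Nemirovski & Yudin, 1983). The main new steps are the use of balanced symmetries in (3) and the trace bound of Lemma B.2, which guarantees an informative equation without regularity of $f$.

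## 6 Examples

**Synthetic problems.** All six objectives in problems (19)–(21) of Ye et al. (2024) are even about their minimizers. The weighted $l_1$ objectives satisfy (9) with $K=2$, and the $l_{1/2}$ objectives with $K=4$. For the Rastrigin objective,

$$t^2\le t^2+10(1-\cos2\pi t)\le(1+20\pi^2)t^2$$

gives $K=20$. These constants are unchanged by unknown shifts and invertible linear maps. The problems DTLZ1 and DTLZ3 (Deb et al., 2005), with their distance variables extended to $\mathbb R^d$, have the form in Corollary 4.5(ii).

**Objectives without a smooth trend.** The Rastrigin function can also be solved by fitting its quadratic trend from far away. Theorem 4.3 needs no such trend. It covers $\psi(y)=\|Ly\|(2+\sin h(y))$ with $K=6$, for every unknown matrix $L$ and every even measurable $h$.

**Objectives that are not even.** Let $p_i\in[1/2,6]$ and $U=\operatorname{diag}(2^{1/p_i})$, and let $h$ be any measurable function with $h\circ U=h$. Then $\psi(y)=(2+\sin h(y))\sum_i|y_i|^{p_i}$ satisfies $\psi(Uy)=2\psi(y)$, and $K=36$ works.

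## 7 Conclusion

One known symmetry with no eigenvalue near 1, together with a growth condition, makes global black-box optimization polynomial in the dimension and the number of digits of accuracy. This confirms in a strong form that symmetric benchmarks are easier than their ruggedness suggests.

The result has limits. The polynomial exponents are large, the symmetry is assumed to be exact, and the guarantee is for SAGS rather than for ASMG or CMA-ES. The hard instances in Theorem 4.6(b) use non-orthogonal maps, and we leave open whether an unknown *orthogonal* symmetry suffices.

# Appendix

## A Proof of the Result in Section 3.1

Let $\chi$ be the characteristic polynomial of $U$, let $s=\lceil2d^2/\gamma^2\rceil$, and define real coefficients $a_j$ by

$$q(\omega)=\frac{\chi(\omega)}{\chi(1)}\Big(\frac{1+\omega}2\Big)^s=\sum_{j=1}^na_j\omega^{j-1}.$$

Then $q(1)=1$, and $q(U)=0$ by the Cayley–Hamilton theorem. So the family is balanced.

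Let $\omega=\exp(\mathrm i\varphi)$ with $|\varphi|\le\pi$. Each eigenvalue $\lambda$ satisfies $|\omega-\lambda|/|1-\lambda|\le1+|\varphi|/\gamma$. Also $|1+\omega|/2=\cos(\varphi/2)\le\exp(-\varphi^2/8)$. Therefore

$$|q(\omega)|\le\exp\Big(\frac{d|\varphi|}\gamma-\frac{s\varphi^2}8\Big)\le\exp\Big(\frac{2d^2}{\gamma^2s}\Big)<3.$$

Parseval's identity gives $\sum_ja_j^2\le9$, and Cauchy–Schwarz gives $\alpha\le3\sqrt n$. Computing $\chi$ and expanding $q$ takes polynomially many operations. ∎

## B Technical Lemmas

The lemmas below are proved in Appendix D. In the first three, we fix an iteration $t$ and condition on the past. Put

$$e=\mu_t-x^*,\qquad w_j=A^{-1}U_je,\qquad V_t=\sum_j\|w_j\|^2=e^\top P_te,$$

$$M=D\Phi(w_1),\qquad E_t=\hat M-M.$$

Call the iteration *successful* if $\Pr(e+Az+\xi\in S_0)\ge1/(32\Lambda)$. This property is determined by the past.

**Lemma B.1.** *For all $w,\Delta\in\mathbb R^d$:*

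*(a) $D\Phi(w)=\mathbb E[c(Aw+Y,Aw+Y')\,u(z+z')^\top]$;*

*(b) $\|\Phi(w+\Delta)-\Phi(w)-D\Phi(w)\Delta\|\le\frac32\|\Delta\|^2$;*

*(c) $\|D\Phi(w)A^{-1}\|\le\sqrt2\,K^{32\Lambda}/\sigma$.*

**Lemma B.2.** *Under Assumption 4.1, if $\|w_1\|\le1/(32\Lambda)$ and the iteration is not successful, then $\operatorname{tr}M\ge1/(K\Lambda)$.*

**Lemma B.3.** *If $V_t\le1$, there is a random variable $Z_t\ge0$ such that*

$$V_{t+1}\le V_t+72\beta n\alpha^2V_t^2+2\beta Z_t,\qquad \mathbb EZ_t\le\frac{12n\alpha^2d}N.$$

*Moreover, $\mathbb E\|E_t\|_F^2\le2d^2/N$.*

**Lemma B.4.** *Let $f$ be a random oracle and $f_0$ a fixed one. Suppose that for each fixed $x$, with probability at least $1-\eta$, we have $f(x)=f_0(x)$ and $x$ is not an acceptable output. Then an algorithm making $Q$ queries, including its output, succeeds with probability at most $Q\eta$.*

## C Proofs of the Results in Section 4

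### C.1 Proof of Theorem 4.2

Let $\delta^2=1/(288\Gamma)$. Since $\Gamma\ge\beta\ge16\Lambda^2$, we have $\delta\le1/(32\Lambda)$. By (8),

$$V_0\le n\kappa^2R^2/\sigma^2\le\delta^2/4.$$

Let $\tau$ be the first $t$ such that $t=T$, or $V_t>\delta^2$, or iteration $t$ is successful. The event $\{t<\tau\}$ is determined before the samples of iteration $t$ are drawn. Lemma B.3 therefore gives

$$\mathbb E\sum_{t<\tau}2\beta Z_t\le\frac{24\Gamma d}N,\qquad \mathbb E\sum_{t<\tau}\beta\|E_t\|_F^2\le\frac{2\Gamma d^2}N\le10^{-5},$$

where we used $\Gamma\ge d$. By Markov's inequality, the event

$$\sum_{t<\tau}2\beta Z_t\le\frac{\delta^2}2,\qquad \sum_{t<\tau}\beta\|E_t\|_F^2\le1 \tag{10}$$

fails with probability at most $13824\,\Gamma^2d/N+10^{-5}<0.05$. We show that on this event, $\tau<T$ and iteration $\tau$ is successful.

**The mean stays close to the center.** Summing Lemma B.3 over $t<\tau$ gives

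$$V_\tau\le\frac{\delta^2}4+72\Gamma\delta^4+\frac{\delta^2}2=\delta^2.$$

So the second stopping condition does not occur.

**Each unsuccessful iteration doubles the determinant.** For $t<\tau$, Lemma B.2 gives $\|M\|_F\ge\operatorname{tr}M/\sqrt d\ge2/\sqrt\beta$. By (10), $\|\hat M\|_F\ge1/\sqrt\beta$. Since $\Sigma_{t+1}^{-1}=A^{-\top}(I+\beta\hat M^\top\hat M)A^{-1}$,

$$\frac{\det\Sigma_{t+1}^{-1}}{\det\Sigma_t^{-1}}=\det(I+\beta\hat M^\top\hat M)\ge1+\beta\|\hat M\|_F^2\ge2. \tag{11}$$

**The precision cannot grow that fast.** Using $\hat M^\top\hat M\preceq2M^\top M+2E_t^\top E_t$ and Lemma B.1(c),

$$\Sigma_{t+1}^{-1}\preceq(1+2\beta\|E_t\|_F^2)\,\Sigma_t^{-1}+4\beta K^{64\Lambda}\sigma^{-2}I.$$

Suppose that $\tau=T$. Iterating this inequality and using (10),

$$\sigma^2\Sigma_T^{-1}\preceq\exp(2)\,(1+4\beta TK^{64\Lambda})I\preceq37\beta TK^{64\Lambda}I.$$

Together with (11), this gives $T\le d\log_2(37\beta TK^{64\Lambda})$. Put $h=\Lambda\log_2K+\log_2d\ge1$, so that $100dh\le T\le101dh$. The logarithm is at most

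$$\log_2(14948)+2\log_2(dK)+2\log_2\Lambda+\log_2h+64h\le83h.$$

This contradicts $T\ge100dh$.

**Conclusion.** With probability at least $0.95$, the algorithm reaches a successful iteration. At the first one, all $100\Lambda$ candidates miss $x^*+S_0$ with probability at most $\exp(-100/32)<0.05$. The algorithm keeps its best candidate, which proves the guarantee. It makes at most $T(nN+100\Lambda)$ comparisons, and (8) gives the stated bound. All other steps are standard matrix operations. ∎

### C.2 Proof of Theorem 4.3

Use the family from Proposition 3.2, for which $\log\kappa\le n\log\max\{1,\|U\|\}$. Set $b_l=2^l\epsilon$. If $y\notin S_l$, then (9) gives $Ky\notin S_{l+1}$. This is the inclusion $S_{l+1}\subseteq KS_l$.

By (8), there is an absolute constant $C$ such that

$$1+8\sigma\sqrt{d\Lambda}/R\le(Cn\alpha\kappa dK\Lambda)^2.$$

By (9), $S_\Lambda$ therefore contains the required ball once

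$$\Lambda>\log_2(B/\epsilon)+2p\log_2(Cn\alpha\kappa dK\Lambda).$$

This holds for $\Lambda=\lceil C'(\log(B/\epsilon)+p\log(2n\alpha\kappa dKp))\rceil$ with a large absolute constant $C'$. Theorem 4.2 now gives the general bound.

For $U=rI$, use instead $U_2=I/r$, $a_1=-1/(r-1)$ and $a_2=r/(r-1)$. Then $n=2$, $\kappa=1$ and $\alpha\le3$, which gives the second bound. ∎

### C.3 Proof of Corollary 4.4

(i) Take $K=\max\{2,GR/\epsilon,2G/g\}$. If $\psi(y)\ge\epsilon$, then $\|y\|\ge\epsilon/G$, so $\|Ky\|\ge R$. Hence

$$\psi(Ky)\ge gK\|y\|\ge2G\|y\|\ge2\psi(y).$$

Thus (9) holds with $p=1$ and $B=\max\{GR,2\epsilon\}$.

(ii) Let $\mathcal V$ be the fixed space. Take an $\epsilon/(4G)$-net of its ball of radius $R$, with at most $(1+8GR/\epsilon)^k$ points. For each net point $x'$, run SAGS on the slice $x'+\mathcal V^\perp$, and return the best output.

On one of the slices, the objective minus $f(x^*)$ has the form $\phi(y)=\psi(y'+y)$ for $y\in\mathcal V^\perp$, where $y'\in\mathcal V$ and $\|y'\|\le\epsilon/(4G)$. Since $U(y'+y)=y'+Uy$, the restriction of $U$ is a symmetry of $\phi$. Also $|\phi-\psi|\le\epsilon/4$ on $\mathcal V^\perp$.

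If $\phi(y)\ge b\ge2\epsilon$, applying (9) twice gives

$$\phi(K^2y)\ge4(b-\epsilon/4)-\epsilon/4\ge2b.$$

The argument of C.2 therefore applies on this slice, with factor $K^2$ and the sets $\{\phi<2^{l+1}\epsilon\}$. It returns a point with $\phi<2\epsilon$. ∎

### C.4 Proof of Corollary 4.5

Part (i) holds because no point can improve $F_i(\hat x)<\min F_i+\epsilon$ by $\epsilon$.

For (ii), take a grid of $\lceil G/\epsilon\rceil^k$ points with covering radius at most $\epsilon/(2G)$ in the maximum norm. For each grid point $\hat s$, the function $\sum_iF_i(\hat s,\cdot)$ is symmetric about its minimizer $y^*(\hat s)$. It satisfies (9) for every accuracy, with $mB$ in place of $B$.

Minimize each of these functions to accuracy $\epsilon/2$, with enough repetitions for a union bound over the grid. Since every $\psi_{i,\hat s}$ is nonnegative, the output $\hat y$ satisfies $F_i(\hat s,\hat y)\le h_i(\hat s)+\epsilon/2$ for all $i$. For any $(s,y)$ and the grid point $\hat s$ nearest to $s$, this is at most $h_i(s)+\epsilon\le F_i(s,y)+\epsilon$. ∎

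### C.5 Proof of Theorem 4.6

For $v$ uniform in the ball of radius $3/4$ in $\mathbb R^k$, define

$$b_v(x)=\begin{cases}4\|x-v\|,&\|x-v\|<1/4,\\ \max\{1,\|x\|\},&\text{otherwise.}\end{cases}$$

This function is 4-Lipschitz, and $\|x-v\|/2\le b_v(x)\le4\|x-v\|$. For fixed $x$, the first case has probability at most $3^{-k}$.

**(a)** Let the rows of $L\in\mathbb R^{k\times d}$ be an orthonormal basis of $\ker(U^\top-I)$, so that $LU=L$. Set $f(x)=b_v(Lx)$ and $x^*=L^\top v$. Then $\psi\circ U=\psi$ and $\|Ly\|/2\le\psi(y)\le4\|Ly\|$, which implies (9). Apply Lemma B.4 with $f_0(x)=\max\{1,\|Lx\|\}$ and $\eta=3^{-k}$.

**(b)** Take $k=d$. The matrix $H=\begin{pmatrix}0&-1\\1&-1\end{pmatrix}$ has no eigenvalue 1, and it satisfies $H^3=I$ and $\|H\|_F^2=\|H^2\|_F^2=3$. Let

$$U=O(H\oplus\dots\oplus H)O^\top,$$

where $O$ is a uniformly random orthogonal matrix independent of $v$.

Let $\psi(y)$ be the minimum of $b_v(v+w)$ over the shortest vectors $w$ of the orbit $\{y,Uy,U^2y\}$, and put $f(x)=\psi(x-v)$. Then $\psi\circ U=\psi$ and $\|y\|/4\le\psi(y)\le4\|y\|$, so (9) holds.

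For fixed $y\ne0$ and $j\in\{1,2\}$, the ratio $\|U^jy\|^2/\|y\|^2$ is a 6-Lipschitz function of a uniform unit vector and has mean $3/2$. By concentration on the sphere, both ratios exceed 1 except with probability $e^{-\Omega(d)}$. In that case $y$ is the unique shortest vector of its orbit. Hence, for fixed $x$, we have $f(x)=\max\{1,\|x\|\}$ except with probability $e^{-\Omega(d)}$. Lemma B.4 applies.

**(c)** Let $D=K/18\ge3$, and let $h>0$ be a mesh size that will tend to zero. Partition $\mathbb R^d$ into cells that are products of sets of the form $\{jh\}$ or $(jh,(j+1)h)$. Write $\bar x$ for the center of the cell containing $x$.

Choose $v$ uniformly among the points of $h\mathbb Z^d$ with $\|v\|\le3/D$. Reflection about $v$ permutes the cells. Give each orbit of cells an independent label $\Theta\sim\mathrm{Unif}[0,1)$, and set

$$f(x)=\begin{cases}D\|x-v\|,&\|x-v\|<1/D,\\ 2^{\lfloor\Theta(x)+\log_2\max\{1,\|\bar x-v\|\}\rfloor},&\text{otherwise.}\end{cases}$$

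This function is symmetric about $v$ and is at least 1 in the second case. For small $h$, it satisfies $\|y\|/3\le\psi(y)\le3D\|y\|$ and $\psi(y)\le3(1+\|y\|)$. So (9) holds.

Define a reference oracle $f_0(x)=2^{\lfloor\Theta_0(x)+\log_2\max\{1,\|\bar x\|\}\rfloor}$, with an independent label on every cell. Run the algorithm on $f_0$ for $Q$ queries, independently of $v$. Couple the two oracles by giving each newly visited cell the same label in both, unless its mirror cell has already been visited. The two runs agree, and both fail, unless one of the following occurs.

1. A query lies within $1/D$ of $v$. This has probability at most $Q(3^{-d}+o(1))$ as $h\to0$.
2. Two distinct visited cells are mirror images. Each pair determines at most one $v$, so this has probability $o(1)$.
3. The two floors differ on a newly visited cell. Their arguments differ by at most $\|v\|/\ln2\le5/D$, and the new label is uniform. This has probability at most $5Q/D$.

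Letting $h\to0$ gives $Q(3^{-d}+90/K)\ge1/2$.

**(d)** Let $v$ be a uniform unit vector, and put $f(x)=\psi(x-v)$ with

$$\psi(y)=\begin{cases}1+\|y+v\|,&v^\top y\le-1/2,\\ 1+\|y-v\|,&v^\top y\ge1/2,\\ \|y\|,&\text{otherwise.}\end{cases}$$

This function is even and $\|y\|\le\psi(y)\le5\|y\|$. Moreover, $f(x)=1+\|x\|$ whenever $v^\top x\le1/2$. The spherical cap bound (Ball, 1997) states that

$$\Pr(v^\top x>s\|x\|)\le e^{-ds^2/2}\qquad(s\ge0). \tag{12}$$

So Lemma B.4 applies on the ball of radius $\rho$, with $\eta=e^{-d/(8\rho^2)}$. ∎

### C.6 Proof of Proposition 4.7

Let $(v,w)$ be a uniformly random orthonormal pair. Put $v_1=v$, $v_2=-v$ and $\nu_i=(w-v_i)/\sqrt2$. With $y=x-v_i$, define

$$F_i(x)=\min\big\{\|y\|^2,\;4(\|y\|^2-(\nu_i^\top y)^2)\big\}.$$

As a function of $y$, this is continuous, nonnegative, even and homogeneous of degree 2. Both objectives vanish at $w$. Moreover, $F_i(x)=\|y\|^2$ whenever $(\nu_i^\top y)^2\le\frac34\|y\|^2$.

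(i) Fix $x$. By (12), both $|v^\top x|$ and $|w^\top x|$ are at most $0.1\|x\|$, except with probability $4e^{-d/200}$. Then

$$(\nu_i^\top y)^2\le\tfrac12(1+0.2\|x\|)^2\le0.52(1+\|x\|^2),\qquad \|y\|^2\ge0.9(1+\|x\|^2).$$

Hence $F_1(x)+F_2(x)=2\|x\|^2+2$, and $w$ improves both objectives by at least $0.9$. Apply Lemma B.4.

(ii) Condition on $v$, fix $x$, and let $x_\perp$ be the component of $x$ orthogonal to $v$. Except with probability $2e^{-(d-1)/200}$, we have $|w^\top x|\le0.1\|x_\perp\|$. Then

$$(\nu_i^\top y)^2\le\tfrac12\big(|v^\top y|+0.1\|x_\perp\|\big)^2\le0.505\|y\|^2.$$

So $F_i(x)=\|x-v_i\|^2$ for both $i$, and their sum is at least 2. Apply Lemma B.4 to the vector-valued oracle. ∎

## D Proofs of the Technical Lemmas

### D.1 Proof of Lemma B.1

Write $c$ for $c(Aw+Y,Aw+Y')$. Shifting $w$ by $\Delta$ has the same effect as shifting both $z$ and $z'$ by $\Delta$. By (2),

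$$\Phi(w+\Delta)=\mathbb E\big[c\,u\,\exp\big(\Delta^\top(z+z')-\|\Delta\|^2\big)\big].$$

Differentiating at $\Delta=0$ gives (a).

For unit vectors $v$ and $h$, the second derivative of $v^\top\Phi$ in direction $h$ is

$$\mathbb E\big[c\,(v^\top u)\big((h^\top(z+z'))^2-2\big)\big].$$

By Cauchy–Schwarz, its absolute value is at most $\sqrt8<3$, at every $w$. Taylor's theorem gives (b).

For (c), condition on the scales in $\xi=\rho\zeta$ and $\xi'=\rho'\zeta'$. A shift of $Aw$ can be absorbed into $\zeta$ and $\zeta'$, so (2) gives

$$D\Phi(w)A^{-1}=\mathbb E\big[c\,u\,(\zeta/\rho+\zeta'/\rho')^\top\big].$$

Test this matrix against two unit vectors, apply Cauchy–Schwarz, and use $\rho,\rho'\ge\sigma K^{-32\Lambda}$. ∎

### D.2 Proof of Lemma B.2

**A trace identity.** Define

$$C(x,x')=\mathbb E\,c\big(A(x+z)+\xi,\;A(x'+z')+\xi'\big).$$

By (2), $C$ is smooth with bounded derivatives. It is also antisymmetric: $C(x,x')=-C(x',x)$. Put

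$$H(\theta)=C\big(w+(1-\theta)\bar Ku,\;w-\theta\bar Ku\big),$$

so that $\Phi(w)=\mathbb E[uH(\theta)]$. Increasing $\theta$ translates both arguments of $C$ in the direction $-\bar Ku$. Hence $u^\top\nabla_wH=-H'(\theta)/\bar K$. Integrating over $\theta\in[0,1]$,

$$\operatorname{tr}D\Phi(w)=\frac1{\bar K}\,\mathbb E\big[C(w+\bar Ku,w)-C(w,w-\bar Ku)\big]=\frac2{\bar K}\,\mathbb E\,C(w+\bar Ku,w). \tag{13}$$

The last equality uses antisymmetry and the fact that $u$ and $-u$ have the same law.

**Reduction to a dilation.** Let $X=Az+\xi$ and $X'=Az'+\xi'$. Since $z+\bar Ku$ has the law of $Kz$,

$$\mathbb E\,C(w_1+\bar Ku,w_1)=\mathbb E\,c\big(A(w_1+Kz)+\xi,\;A(w_1+z')+\xi'\big).$$

By (2), deleting $w_1$ from both arguments changes their joint law by at most $\|w_1\|$ in total variation. Replacing $\xi$ by $K\xi$ shifts $J$ by one, which changes the law by at most $1/(32\Lambda)$. As $|c|\le1$,

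$$\mathbb E\,C(w_1+\bar Ku,w_1)\ge\mathbb E\,c(KX,X')-\frac4{32\Lambda}. \tag{14}$$

**The dilated sample tends to be worse.** Update (7) gives $\Sigma_t\preceq\sigma^2I$, so $\mathbb E\|X\|^2\le2d\sigma^2$. By Markov's inequality and Assumption 4.1, $\Pr(X\notin S_\Lambda)\le1/(32\Lambda)$. The iteration is not successful and $e=Aw_1$, so (2) gives $\Pr(X\in S_0)\le2/(32\Lambda)$.

Let $\pi_l=\Pr(X\in S_{l+1}\setminus S_l)$ for $0\le l<\Lambda$. Then $\sum_l\pi_l=1-\eta$ with $\eta\le3/(32\Lambda)$.

Suppose that $X\in S_{l+1}\setminus S_l$ and $X'\in S_{l'+1}\setminus S_{l'}$ with $l'\le l$. Then $KX\notin S_{l+1}$ and $X'\in S_{l+1}$, so $c(KX,X')=1$. Since $X$ and $X'$ are independent and identically distributed, this happens for some $l'\le l$ with probability

$$\frac{(1-\eta)^2+\sum_l\pi_l^2}2\ge\frac{(1-\eta)^2(1+1/\Lambda)}2.$$

Consequently,

$$\mathbb E\,c(KX,X')\ge(1-\eta)^2\Big(1+\frac1\Lambda\Big)-1\ge\frac1\Lambda-4\eta\ge\frac{20}{32\Lambda}.$$

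Combining this with (13) and (14) gives $\operatorname{tr}M\ge1/(\bar K\Lambda)\ge1/(K\Lambda)$. ∎

### D.3 Proof of Lemma B.3

The quadratic $q_t$ in (6) has quadratic part $\Delta^\top P_{t+1}\Delta$ and minimizer $\Delta^*=\mu_t-\mu_{t+1}$. Since $e-\Delta^*=\mu_{t+1}-x^*$, we have $q_t(e)=q_t(\Delta^*)+V_{t+1}$. As $q_t\ge0$,

$$V_{t+1}\le q_t(e)=V_t+\beta\sum_j\|\hat Mw_j-\hat g_j\|^2. \tag{15}$$

By (3) and Lemma B.1(a),

$$\mathbb E\hat M=M,\qquad g_j:=\mathbb E\hat g_j=\Phi(w_j)-\sum_la_l\Phi(w_l).$$

By Lemma B.1(b), $\Phi(w_l)=\Phi(w_1)+M(w_l-w_1)+r_l$ with $\|r_l\|\le\frac32\|w_l-w_1\|^2\le3V_t$. The family is balanced, so $\sum_la_l=1$ and $\sum_la_lw_l=0$. Therefore

$$\|g_j-Mw_j\|=\Big\|r_j-\sum_la_lr_l\Big\|\le6\alpha V_t.$$

Set $Z_t=\sum_j\|E_tw_j-(\hat g_j-g_j)\|^2$. Applying $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ in (15) gives the stated recursion.

The $j$-th vector in $Z_t$ is the centered average of $N$ independent copies of

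$$u\Big(c_1(z+z')^\top w_j-c_j+\sum_la_lc_l\Big).$$

The norm of this vector is at most $\|u\|\big(|(z+z')^\top w_j|+2\alpha\big)$. Since $u$ is independent of $z,z'$ and $\|w_j\|\le1$, its second moment is at most $d(\sqrt2+2\alpha)^2\le12\alpha^2d$. Thus $\mathbb EZ_t\le12n\alpha^2d/N$. In the same way,

$$\mathbb E\|E_t\|_F^2\le\frac{\mathbb E\|u\|^2\;\mathbb E\|z+z'\|^2}N=\frac{2d^2}N.\qquad∎$$

### D.4 Proof of Lemma B.4

Fix the random seed of the algorithm and run it on $f_0$. Its $Q$ query points are then fixed. With probability at least $1-Q\eta$, the oracle $f$ agrees with $f_0$ at all of them and none is acceptable. On this event, the run on $f$ is identical and fails. Averaging over the seed proves the claim. ∎
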